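# Ridge Regularized Estimation of Large VARs and Local Projections: Efficient Inference under Unknown Gaussian Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ridge estimation of VAR equations and local projections is studied when the number of series can be proportional to the sample size $T$. The data are stationary and Gaussian, with geometrically decaying autocovariances, a well-conditioned spectral density and a nondegenerate long-run variance. Lags and horizons are fixed, and the penalty is deterministic and bounded. Neither sparsity nor a finite-order model is assumed. The target is a linear combination of population ridge coefficients, which are the usual projection coefficients when the penalty is zero. One index $\kappa$, combining dimension, persistence and penalty, decides whether root-$T$ inference is possible. If $\kappa$ is bounded away from one from below, a GLS ridge estimator with weights from a concave program is asymptotically normal, has consistent standard errors and is locally asymptotically minimax. If $\liminf\kappa\ge1$, no estimator is root-$T$ consistent uniformly over any fixed nonparametric neighborhood of the process.

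## 1 Introduction

Ballarin (2021) develops inference for ridge regularized vector autoregressions with a fixed number $K$ of series. That paper leaves open what happens when $K$ is proportional to $T$, and what ridge can contribute in this regime. I answer both questions for inference on coefficients, given stationary Gaussian data with geometrically decaying autocovariances and a well-conditioned spectral density. Lags and horizons are fixed and the penalty is deterministic; Section 4 lists the exact conditions. The fitted VAR need not be correct, so the results also cover VARMA data and local projections.

First, I construct a root-$T$ asymptotically normal estimator of any given linear combination of the population ridge coefficients. It is a GLS ridge estimator whose weights remove the bias caused by inverting a large sample covariance matrix of dependent observations. The weights solve a concave program, and standard errors come from the same computation. The method works when an explicit index $\kappa$ is bounded by a constant below one.

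Second, I show that neither the variance nor the range of this estimator can be improved if the dynamics are left unrestricted. The variance is Bartlett's formula with an inflation operator inserted, and it is the local asymptotic minimax bound over all estimators. Once $\kappa$ reaches one, confidence intervals of length $O(T^{-1/2})$ have worst-case coverage tending to zero. For an unpenalized VAR(1) fitted to independent AR(1) series with coefficient $\alpha$, the boundary is
$$
\frac KT=\frac{1-\alpha^2}{1+\alpha^2}.
$$

Lastly, these results identify the role of ridge. Penalization lowers $\kappa$, and it restores root-$T$ inference on its own estimand exactly when it brings $\kappa$ below one. This is possible with more regressors than observations. If the penalized coefficients are small, or the regressor of interest is an unpenalized shock that is uncorrelated with the controls, the intervals also cover the unpenalized coefficient.

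**Related Literature.** The closest work is Mikusheva and Sølvsten (2024). They show that feedback can make least squares inconsistent with many regressors, and they correct it with an oblique projection that satisfies trace conditions. I take from them the idea of choosing weights through such conditions. Their results concern a correctly specified regression with i.i.d. errors and feedback over finitely many periods, and they indicate an extension to decaying feedback. They do not require stationary Gaussian regressors. Here the errors may be serially correlated and related to the regressors at all leads and lags, and the variance and the dimension range are shown to be optimal.

Cattaneo, Jansson and Newey (2018) treat many regressors without time series feedback. High-dimensional impulse response inference has mostly relied on forms of sparsity (Krampe, Paparoditis and Trenkler, 2023; Adamek, Smeekes and Wilms, 2024; Gao, Liu and Peng, 2026). The asymptotic risk of ridge is derived by Dobriban and Wager (2018) for independent data and by Lahiry and Tieplova (2026) for a block model of time series regression.

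For independent data the population weights reduce to a known rescaling of the penalty (Dereziński et al., 2020; LeJeune et al., 2024). Niu et al. (2025) remove inversion bias in random sampling by a related leverage reweighting. Higher-order expansions for functionals of an unknown design or covariance appear in Robins et al. (2008), Kong and Valiant (2018) and Koltchinskii (2021). I am not aware of an exact minimax variance for the present problem.

The analysis of the estimator uses the spectral bound of Bandeira, Boedihardjo and van Handel (2023), a Fock space factorization in the manner of Lehner (1999), and the integration by parts method of Haagerup and Thorbjørnsen (2005). The lower bound combines the higher-order scores of Bhattacharyya (1946) with the bias argument of Hodges and Lehmann (1951). The step that joins them is related to the small-contraction arguments of Nourdin and Rosiński (2014).

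**Outline.** Section 2 defines the estimator and Section 3 the index $\kappa$. Section 4 gives the limit theory, which Section 5 applies to unpenalized coefficients. Section 6 states the lower bounds and Section 7 concludes. The theorems are proved in the Appendix.

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. For matrices of equal size, $\langle A,B\rangle=T^{-1}\operatorname{tr}(A'B)$. The $T\times T$ shift matrix $S_h$ has entries $(S_h)_{st}=1\{s-t=h\}$. Sequences indexed by $h\in\mathbb Z$ are treated as column vectors in $\ell^2$. The process and its dimension may depend on $T$, while the constants $c,C>0$ do not.

## 2 Calibrated Ridge Estimation

Let $y_t\in\mathbb R^K$ be a zero-mean stationary process with autocovariances $R_h=\mathbb E[y_{t+h}y_t']$. For a fixed $q\ge0$, the sample is $y_{1-q},\dots,y_{T+q}$. The vector
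$$
x_t=(z_t',w_t)'\in\mathbb R^d
$$
lists distinct coordinates of $y_{t-q},\dots,y_{t+q}$, among them all coordinates of $y_t$. Its last entry $w_t$ is the outcome.

With $z_t=(y_t',\dots,y_{t-p+1}')'$ and $w_t=y_{k,t+1}$, the regression of $w_t$ on $z_t$ is one equation of a VAR($p$). With $w_t=y_{k,t+j}$ it is a local projection (Jordà, 2005). Adding leading coordinates of $y_{t+1}$ to $z_t$ gives recursively identified local projections.

For a penalty matrix $\Lambda\succeq0$ and a unit vector $r$, the target is
$$
\theta=r'\beta(\Lambda),\qquad \beta(\Lambda)=(\Gamma_{zz}+\Lambda)^{-1}\mathbb E[z_tw_t],\qquad \Gamma_{zz}=\mathbb E[z_tz_t'].
$$
Both $\Lambda=0$ and the lag-adapted penalties of Ballarin (2021) are allowed.

Put $X=T^{-1/2}(x_1,\dots,x_T)$ and $\bar\Lambda=\operatorname{diag}(\Lambda,0)$. For a symmetric $T\times T$ matrix $V$, define
$$
H(V)=\begin{pmatrix}\bar\Lambda&X\\X'&-V\end{pmatrix}.
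$$
Let $m=\lceil\log^2T\rceil$. Let $\mathcal V$ be the set of symmetric matrices $V=\sum_{|h|\le m}\nu_hS_h$ such that $V+X'(\bar\Lambda+tI)^{-1}X\succ0$ for some $t>0$. The weights are
$$
\hat V=\arg\max_{V\in\mathcal V}\ \ell(V),\qquad \ell(V)=\frac1T\log|\det H(V)|-\frac1T\operatorname{tr}V. \tag{1}
$$
This is a concave program on a convex set. Indeed, with $\bar\Lambda+tI$ in place of $\bar\Lambda$, the log-determinant is a constant plus $\log\det(V+X'(\bar\Lambda+tI)^{-1}X)$, and concavity survives the limit $t\downarrow0$.

Partition $\hat G=H(\hat V)^{-1}$ like $H$, and let $e$ be the last unit vector of $\mathbb R^d$. The *calibrated ridge estimator* is defined by
$$
\begin{pmatrix}-\hat\beta\\1\end{pmatrix}=\frac{\hat G_{11}e}{e'\hat G_{11}e},\qquad \hat\theta=r'\hat\beta .
$$
If $\hat V$ is invertible, this is the GLS ridge estimator
$$
\hat\beta=\Big(\frac{Z\hat V^{-1}Z'}{T}+\Lambda\Big)^{-1}\frac{Z\hat V^{-1}w}{T},
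$$
where $Z=(z_1,\dots,z_T)$ and $w=(w_1,\dots,w_T)'$. Ordinary ridge uses $V=I$.

For the standard error, form the $T$-vectors
$$
\hat v=\hat G_{21}(r',\hat\theta)',\qquad \hat u=\hat G_{21}e/(e'\hat G_{11}e).
$$
For $|h|,|l|\le m$, put $\hat J_{hl}=\langle S_h,\hat G_{22}S_l\hat G_{22}\rangle$ and $\hat c_{vu}(h)=\hat v'S_h\hat u$. Define $\hat c_{uv},\hat c_{vv},\hat c_{uu}$ likewise, and set
$$
\hat\sigma^2=\hat c_{vv}'\hat J^{-1}\hat c_{uu}+\hat c_{vu}'\hat J^{-1}\hat c_{uv}.
$$
The estimates may take any value on samples where they are undefined.

## 3 Effective Dimension

Let $\Gamma_h=\mathbb E[x_{t+h}x_t']$ and $\Omega=(\Gamma_0+\bar\Lambda)^{-1}$. Define a positive semi-definite operator on $\ell^2$, and its norm, by
$$
\mathcal K_{hl}=\frac1T\operatorname{tr}(\Omega\Gamma_h'\Omega\Gamma_l),\qquad
\kappa=\|\mathcal K\|=\frac1T\sup_{\|\gamma\|=1}\Big\|\sum_h\gamma_h\,\Omega^{1/2}\Gamma_h\Omega^{1/2}\Big\|_F^2 .
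$$
For serially independent $x_t$, $T\kappa$ is the ridge degrees of freedom $\operatorname{tr}[(\Omega\Gamma_0)^2]$. In general it is at least that large. The last expression shows that $\kappa$ is non-increasing in $\Lambda$.

The matrix $\Omega$ differs from $\operatorname{diag}((\Gamma_{zz}+\Lambda)^{-1},0)$ by a matrix of rank one. Under the assumptions of Section 4, the outcome therefore affects $\kappa$ only by $O(1/T)$. Moreover, $\Lambda=\lambda I$ gives $\kappa\le CK/(T\lambda^2)+O(1/T)$.

Next, define
$$
u_t=w_t-\beta(\Lambda)'z_t,\qquad v_t=r'(\Gamma_{zz}+\Lambda)^{-1}z_t .
$$
Put $c_{vu}(h)=\mathbb E[v_{t+h}u_t]$, and define $c_{uv},c_{vv},c_{uu}$ likewise. When $\kappa<1$, let $J=(I-\mathcal K)^{-1}$ and
$$
\sigma^2=c_{vv}'Jc_{uu}+c_{vu}'Jc_{uv}. \tag{2}
$$
With $J=I$, this is Bartlett's formula for the long-run variance of $v_tu_t$ under Gaussianity, which is the asymptotic variance for fixed $K$.

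**Example.** Take $K$ independent AR(1) series with coefficient $\alpha\in[0,1)$ and unit variance, and fit a VAR(1) with $\Lambda=\lambda I$. Up to $O(1/T)$, the operator $\mathcal K$ has rank one and
$$
\kappa=\frac KT\cdot\frac{1+\alpha^2}{1-\alpha^2}\cdot\frac1{(1+\lambda)^2}.
$$
For $\lambda=0$ and an off-diagonal coefficient, the leading term of (2) is $(1-\alpha^2)/(1-\kappa)$. With $\alpha=0.9$ and $T=200$, the unpenalized index reaches one at about 21 series.

## 4 Standard Inference

The following conditions hold with constants $C_0<\infty$ and $\varrho\in(0,1)$ that do not depend on $T$.

**Assumptions**

- **A.** The process $y_t$ is zero-mean, stationary and Gaussian, and $\|R_h\|\le C_0\varrho^{|h|}$.
- **B.** The spectral density $f(\omega)=\sum_hR_he^{-ih\omega}$ satisfies $f(\omega)\succeq C_0^{-1}I$.
- **C.** The window $q$ is fixed, $K\le C_0T$, and $\Lambda$ is deterministic with $\|\Lambda\|\le C_0$.
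- **D.** The long-run variance of $v_tu_t$ is at least $C_0^{-1}$.

Assumptions A and B allow dense coefficients and different dynamics for different series. They exclude unit roots and strong factors. Assumption C allows $d>T$. Assumption D is the usual nondegeneracy condition.

**Theorem 1.** *Let Assumptions A–D hold, and let $\kappa\le\bar\kappa$ for a constant $\bar\kappa<1$. Then*

- *(a) with probability tending to one, (1) has a unique solution and $H(\hat V)$ is invertible;*
- *(b) $\sqrt T(\hat\theta-\theta)/\sigma\overset{d}{\to}\mathcal N(0,1)$;*
- *(c) $\hat\sigma^2/\sigma^2\overset{P}{\to}1$.*

The theorem holds along every sequence of processes that satisfies its conditions. Wald intervals based on $\hat\theta$ and $\hat\sigma$ are therefore valid uniformly over this class.

**Remark 1.** The proof shows that $\hat V$ estimates
$$
V_0=I-\mathbb E[X'\Omega X],
$$
the identity minus an expected leverage matrix. It does not estimate the covariance of the errors, and $V_0$ can be indefinite. In the example with $\lambda=0$, this happens in large samples once $K/T$ exceeds $(1-\alpha)/(1+\alpha)$, which for $\alpha>0$ is before $\kappa$ reaches one. This is why (1) does not impose $V\succ0$.

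## 5 Inference with Shrinkage

Interest often lies in the unpenalized coefficient $r'\beta(0)$. Since
$$
\beta(0)-\beta(\Lambda)=(\Gamma_{zz}+\Lambda)^{-1}\Lambda\beta(0),
$$
Theorem 1 has the following consequence.

**Corollary 1.** *Under the conditions of Theorem 1, $\sqrt T(\hat\theta-r'\beta(0))/\hat\sigma\overset{d}{\to}\mathcal N(0,1)$ if either*

- *(i) $\|\Lambda\beta(0)\|=o(T^{-1/2})$, or*
- *(ii) $r$ selects one regressor, which is unpenalized and uncorrelated with all the others.*

*Proof.* Under (i), the displayed difference is $o(T^{-1/2})$. Under (ii), $r'(\Gamma_{zz}+\Lambda)^{-1}$ is proportional to $r'$ and $r'\Lambda=0$. ∎

Case (i) is a large-$K$ counterpart of Theorem 6 in Ballarin (2021), where distant lags have small coefficients and carry the penalty. Case (ii) is a local projection on an observed shock. There the controls may have dense coefficients of any size allowed by the assumptions, and they may outnumber the observations.

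## 6 Efficiency and Impossibility

Take a process that satisfies Assumptions A–D. Let $\mathcal P_\epsilon$ be the set of zero-mean stationary Gaussian laws whose autocovariances satisfy
$$
\|\tilde R_h-R_h\|\le\epsilon\varrho^{|h|/2}\quad\text{for all }h .
$$
The radius $\epsilon$ is arbitrarily small but does not shrink with $T$. Below, $\kappa$ and $\sigma$ refer to the center of the neighborhood. Estimators $\tilde\theta$ are arbitrary functions of the sample and may use knowledge of the center. Write $\Delta=\sqrt T(\tilde\theta-\theta(P))$, where $\theta(P)$ is the target under $P$.

**Theorem 2.** *Let Assumptions A–D hold and fix a sufficiently small $\epsilon>0$.*

*(a) If $\kappa\le\bar\kappa<1$, then*
$$
\lim_{L\to\infty}\ \liminf_{T\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P_\epsilon}\ \frac{\mathbb E_P\min(\Delta^2,L)}{\sigma^2}\ \ge1 .
$$
*For $\tilde\theta=\hat\theta$ and every $L$, the supremum is at most $1+C\epsilon+o(1)$.*

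*(b) If $\liminf\kappa\ge1$, then for every $L<\infty$,*
$$
\lim_{T\to\infty}\ \sup_{\tilde\theta}\ \inf_{P\in\mathcal P_\epsilon}\ P(|\Delta|\le L)=0 .
$$

Applied to midpoints, part (b) shows that intervals whose length is uniformly $O_P(T^{-1/2})$ have worst-case coverage tending to zero. In the example this occurs with far fewer regressors than observations.

The first term of the expansion $J=I+\mathcal K+\mathcal K^2+\cdots$ gives the classical efficiency bound. Each further term is the cost of removing the bias of the next order in the unknown covariances. The proof shows that all these costs must be paid, even by estimators that are allowed a bias of order $T^{-1/2}$.

**Remark 2.** The set $\mathcal P_\epsilon$ contains processes that are not finite-order VARs. Theorem 2 thus concerns inference that is robust to dynamic misspecification. It makes no claim about procedures that take a VAR order, or the restrictions of Corollary 1, as known.

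**Remark 3.** If $q=0$ and the center is i.i.d., the proof uses only i.i.d. laws. For $\Lambda=0$ it shows that the variance inflation $1/(1-K/T)$ is unavoidable even when the covariance matrix is known up to a small fixed error in spectral norm.

## 7 Conclusion

Under Assumptions A–D, one index separates the VAR and local projection problems that admit model-free root-$T$ inference from those that do not. Below the threshold, calibrated ridge is efficient and has feasible standard errors. A penalty can move a problem below the threshold, at the price of changing the estimand outside cases such as those of Corollary 1.

I have not treated non-Gaussian data, growing lag length or cross-validated penalties. The finite-sample behavior of the estimator and the optimal rate for $\kappa\ge1$ also remain open.

# Appendix

## A Preliminaries

### A.1 Normalization

The matrix $\Gamma_0$ is a principal submatrix of a block Toeplitz matrix with symbol $f$. Hence $\Gamma_0$ and $\Omega$ have eigenvalues in $[c,C]$. Put $a=(r',\theta)'$ and $b=e/(e'\Omega e)$. Block inversion gives
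$$
v_t=a'\Omega x_t,\qquad u_t=b'\Omega x_t,\qquad a'\Omega b=0 .
$$
If $\tilde\Omega e$ is a nonzero multiple of $(-\tilde\beta',1)'$, then
$$
r'\tilde\beta-\theta=-\,a'\tilde\Omega b\ \frac{b'\Omega b}{b'\tilde\Omega b}. \tag{3}
$$

Now multiply $x_t$, $a$ and $b$ by $\Omega^{1/2}$, and replace $\bar\Lambda$ by $\Omega^{1/2}\bar\Lambda\Omega^{1/2}$. This transforms $H(V)$ by a congruence. It leaves $\hat V$, $\hat G_{22}$, $\hat G_{21}a$, $\hat G_{21}b$ and the bilinear forms in (3) unchanged. Throughout the Appendix I may therefore take
$$
\Omega=I,\qquad \|\Gamma_h\|\le C\varrho^{|h|},\qquad \mathcal K_{hl}=\langle\Gamma_h,\Gamma_l\rangle,\qquad c_{vu}(h)=a'\Gamma_hb,
$$
with $\|a\|,\|b\|\in[c,C]$. In particular, $|\mathcal K_{hl}|\le C(K/T)\varrho^{|h|+|l|}$.

### A.2 Terms of the Variance

For any value of $\kappa$, define
$$
s_k=c_{vv}'\mathcal K^{k-1}c_{uu}+c_{vu}'\mathcal K^{k-1}c_{uv},\qquad \sigma_n^2=\sum_{k=1}^ns_k .
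$$
Assumption D says that $s_1\ge c$.

**Lemma A.1.** *For all $k$, $0\le s_k\le C\kappa^{k-1}$. There is a constant $k_0$ such that $s_k\ge c\kappa^k$ whenever $k\ge k_0$ and $\kappa\ge1/2$.*

*Proof.* The upper bound is immediate. Let $F(\omega)=\sum_h\Gamma_he^{-ih\omega}\succeq0$, and integrate with respect to $d\omega/2\pi$. Under the Fourier transform, $\mathcal K$ becomes the integral operator with kernel
$$
Q(\omega,\omega')=T^{-1}\operatorname{tr}[F(\omega)F(\omega')]\in[0,C].
$$
Let $Q_j$ be the kernel of its $j$th power, and put $E=ab'+ba'$. Parseval's identity gives, for $j\ge1$,
$$
s_{j+1}=\iint Q_j\,\phi,\qquad \phi(\omega,\omega')=\tfrac12\operatorname{tr}[EF(\omega)EF(\omega')]\ge0 .
$$
Thus $s_{j+1}\ge0$. Also $\iint\phi=(a'\Gamma_0a)(b'\Gamma_0b)+(a'\Gamma_0b)^2\ge c$.

Suppose $\kappa\ge1/2$, so that $K\ge cT$. Before normalization, $f$ is a principal submatrix of $F$. Hence $Q(\omega,\omega)\ge cK/T\ge c$. Since $Q$ is uniformly Lipschitz, it is bounded below on a band of fixed width around the diagonal. Therefore $Q_{j_0}\ge c$ everywhere, for some constant $j_0$.

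A unit eigenfunction for the eigenvalue $\kappa$ is bounded by $C/\kappa$, so $\kappa^j\le C\iint Q_j$. It follows that $Q_{j+2j_0}\ge c\kappa^j$ everywhere. Since $\kappa\le C$, this proves the lower bound. ∎

## B Asymptotic Theory

In this section $\kappa\le\bar\kappa$, and without loss of generality $\bar\kappa\in[1/2,1)$.

### B.1 Invertibility

Write
$$
M=\begin{pmatrix}I_d&0\\0&-I_T\end{pmatrix},\qquad \mathbf X=\begin{pmatrix}0&X\\X'&0\end{pmatrix}=\sum_ig_iA_i ,
$$
where the $g_i$ are independent standard normal and the $A_i$ are deterministic and symmetric. The covariance matrix of $\operatorname{vec}X$ has norm at most $T^{-1}\sum_h\|\Gamma_h\|$. Hence
$$
\Big\|\sum_i\delta_iA_i\Big\|_F\le CT^{-1/2}\|\delta\| . \tag{4}
$$
For a matrix $B$ partitioned like $M$, define
$$
\mathcal S(B)=\operatorname{diag}\Big(\sum_h\langle S_h,B_{22}\rangle\Gamma_h,\ \sum_h\langle\Gamma_h,B_{11}\rangle S_h\Big).
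$$
These are the diagonal blocks of $\sum_iA_iBA_i$. Its upper right block is $T^{-1}\sum_h\Gamma_hB_{21}'S_h$, and the lower left block is analogous. Thus
$$
\Big\|\sum_iA_iBA_i-\mathcal S(B)\Big\|\le C\|B\|/T, \tag{5}
$$
and the difference vanishes for block diagonal $B$.

Let $\Pi$ be the diagonal operator with entries $(1-|h|/T)_+$. On matrices of the form $\operatorname{diag}(\sum_h\gamma_h\Gamma_h,\sum_h\nu_hS_h)$, the map $\mathcal S$ acts by
$$
(\gamma,\nu)\mapsto(\Pi\nu,\mathcal K\gamma). \tag{6}
$$
The coefficients of $\mathcal S(B)$ satisfy $\|\gamma\|\le\|B\|$, by Bessel's inequality, and $\|\nu\|_{\ell^1}\le C\|B\|$. Moreover, $\mathcal K$ is bounded from $\ell^2$ to $\ell^1$. Iterating (6) gives
$$
\|\mathcal S^k(B)\|\le C\bar\kappa^{k/2}\|B\| . \tag{7}
$$

For $s\in[0,1]$, put $H_s=M+s^2\mathcal S(M)+s\mathbf X$. Since $\Gamma_0+\bar\Lambda=I$, we have $H_1=H(V_0)$. Let $\mu$ be the minimum over $s\in[0,1]$ of the smallest singular value of $H_s$.

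**Lemma B.1.** *There is $c_0>0$ such that $\mathbb P(\mu\ge2c_0)\ge1-e^{-cT}$ for large $T$. On this event, $H(V_0)$ has $d$ positive and $T$ negative eigenvalues.*

*Proof.* I use Theorem 2.10 of Bandeira, Boedihardjo and van Handel (2023). Let $Y=A_0+\sum_ig_iA_i$ be self-adjoint of size $N$. Let $Y_{\rm free}=A_0\otimes1+\sum_iA_i\otimes(\ell_i+\ell_i^*)$, where the $\ell_i$ are the creation operators on the full Fock space, so that $\ell_i^*\ell_j=\delta_{ij}$. Put $\mathsf s^2=\|\sum_{i\ge1}A_i^2\|$ and $\mathsf v^2=\|\operatorname{Cov}(\operatorname{vec}Y)\|$. The theorem implies that, with probability at least $1-e^{-t^2}$, every eigenvalue of $Y$ is within
$$
C\{(\mathsf s\mathsf v)^{1/2}(\log N)^{3/4}+\mathsf vt\}
$$
of the spectrum of $Y_{\rm free}$. For $Y=H_s$, we have $\mathsf s\le C$ and $\mathsf v\le CT^{-1/2}$.

Let $\mathcal L=\sum_iA_i\otimes\ell_i$, and write $M$ for $M\otimes1$. Since $\mathcal L^*M\mathcal L=\mathcal S(M)\otimes1$,
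$$
(H_s)_{\rm free}=(I+sM\mathcal L)^*M(I+sM\mathcal L).
$$
As $MBM=B$ for block diagonal $B$, we have $\|(M\mathcal L)^k\|^2=\|\mathcal S^k(I)\|\le C\bar\kappa^{k/2}$. The Neumann series for $(I+sM\mathcal L)^{-1}$ therefore converges, and $\|(H_s)_{\rm free}^{-1}\|\le C$ uniformly in $s$.

Apply the cited theorem with $t$ a small multiple of $\sqrt T$, at each point of a fine fixed grid of values of $s$. The same theorem gives $\|\mathbf X\|\le C$, so $H_s$ is uniformly Lipschitz in $s$ and the spectral gap extends to $[0,1]$. No eigenvalue crosses zero along this path, so $H_1$ has the inertia of $H_0=M$. ∎

### B.2 Resolvent Estimates

Put $G_s=H_s^{-1}$, $G=G_1$ and $\chi=\min\{1,(\mu/c_0-1)_+\}$. The cutoff $\chi$ is Lipschitz in $g$, and $\|G_s\|\le C$ on its support. Inside expectations, each expression involving resolvents is understood to carry a factor $\chi$. By Lemma B.1, differentiating $\chi$ or changing its power contributes $O(e^{-cT})$, which I absorb into the error terms.

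Let $W$ be deterministic and block diagonal with $\|W\|\le1$, and let $Y$ be $G_s$ or $GWG$. The Gaussian Poincaré inequality and (4) give, for deterministic $B$ and bounded deterministic vectors $a_1,a_2$,
$$
\operatorname{Var}(a_1'Ya_2)\le C/T,\qquad \operatorname{Var}\langle B,Y\rangle\le C\|B\|^2/T^2 . \tag{8}
$$
Summing standard deviations over $h$ in the definition of $\mathcal S$ yields
$$
\big(\mathbb E\|\mathcal S(Y)-\mathcal S(\mathbb EY)\|^2\big)^{1/2}\le C/T . \tag{9}
$$

**Lemma B.2.** *We have $\|\mathbb EG-M\|\le C/T$. Uniformly in $h$ and $l$,*
$$
\mathbb E\langle S_h,G_{22}S_lG_{22}\rangle=J_{hl}+O\Big(\frac{1+|l|}T\Big),\qquad
\mathbb E[a'G_{12}S_lG_{21}b]=(Jc_{vu})_l+O\Big(\frac{1+|l|}T\Big).
$$
*The last relation also holds for the other three ordered pairs from $\{a,b\}$, with the corresponding covariance sequences.*

*Proof.* Take expectations in $H_sG_s=I$ and integrate by parts, using $\partial_iG_s=-sG_sA_iG_s$. Put $D_s=\mathbb EG_s-M$. By (5) and (9),
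$$
(M-s^2\mathcal S(D_s))(M+D_s)=I+O(1/T)
$$
in spectral norm. Multiplying by $M$ and rearranging gives
$$
D_s-s^2\mathcal S(D_s)=s^2M\mathcal S(D_s)D_s+O(1/T).
$$
By (7), $\|D_s\|\le C\|D_s\|^2+C/T$. Since $D_s$ is continuous in $s$ and $D_0$ is exponentially small, $\|D_s\|\le C/T$ for all $s$ and large $T$.

Next put $Y=GWG$, so that $H_1Y=WG$. Integration by parts gives
$$
(M+\mathcal S(M))\,\mathbb EY-\mathbb E[\mathcal S(G)Y+\mathcal S(Y)G]=W\,\mathbb EG+O(1/T).
$$
By (9) and the first claim, this reduces to $\mathbb EY=W+\mathcal S(\mathbb EY)+O(1/T)$. Hence $\mathbb EY=\sum_{k\ge0}\mathcal S^k(W)+O(1/T)$.

Take $W=\operatorname{diag}(0,S_l)$, and let $\delta_l$ be the $l$th unit sequence. By (6), the coefficients of the series satisfy $\gamma=\Pi\nu$ and $\nu=\delta_l+\mathcal K\gamma$. The two expectations in the lemma equal $\gamma_h$ and $c_{vu}'\gamma$, up to $O(1/T)$. Since $\|(I-\Pi)\mathcal K\|\le C/T$, we have $\|\gamma-J\delta_l\|\le C(1+|l|)/T$. ∎

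### B.3 Proof of Theorem 1

**(a)** We have $V_0=I-\sum_h\langle\Gamma_h,I\rangle S_h$. Its truncation $V_m$ to $|h|\le m$ satisfies $\|V_m-V_0\|\le C\varrho^m=o(T^{-2})$. Consider the ball of symmetric banded Toeplitz matrices whose coefficient vectors are within $T^{-3/4}$ of that of $V_m$. On the event of Lemma B.1, uniformly over this ball, $H(V)$ has the inertia of $M$ and
$$
\|H(V)^{-1}-G\|\le C\sqrt m\,T^{-3/4}=o(T^{-1/2}). \tag{10}
$$
The inertia is unchanged when a small $tI$ is added to $\bar\Lambda$. Taking the Schur complement then shows that the ball lies in $\mathcal V$.

Let $P$ be the lower right block of $H(V)^{-1}$. In a symmetric direction $\sum_h\nu_hS_h$, the first two derivatives of $\ell$ are
$$
-\sum_h\nu_h\langle S_h,P+I\rangle\qquad\text{and}\qquad-\sum_{h,l}\nu_h\nu_l\langle S_h,PS_lP\rangle .
$$
By Lemma B.2 and (8), the gradient at $V_m$ has norm $O_P(\sqrt m/T)=o_P(T^{-3/4})$.

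Let $J_m\succeq I$ be the restriction of $J$ to $|h|,|l|\le m$. By the same results and (10), the matrix in the second derivative is $J_m+o_P(1)$ in norm, uniformly over the ball. With probability tending to one, $\ell$ therefore has a strict local maximum inside the ball. By concavity, it is the unique global maximum.

**(b)** Put $N=\sqrt T\,a'G_{11}b$, with the cutoff attached, and extend $a$ and $b$ by zeros to $\mathbb R^{d+T}$. From $H_1G=I$, $Ma=a$ and $a'b=0$,
$$
N=-\sqrt T\,a'(\mathcal S(M)+\mathbf X)Gb .
$$
Multiply by $e^{itN}$ and integrate by parts. The derivative of $G$ produces $\mathcal S(G)$, which cancels $\mathcal S(M)$ up to $O(1/T)$ in $L^2$, by (5), (9) and Lemma B.2. Uniformly for bounded $t$, what remains is
$$
\mathbb E[Ne^{itN}]=it\,\mathbb E[\varsigma e^{itN}]+O(T^{-1/2}),\qquad \varsigma=T\sum_j(a'A_jGb)(a'GA_jGb).
$$
The covariance of $X$ gives
$$
\varsigma=\sum_h\Big[(a'\Gamma_hG_{11}a)(b'G_{12}S_hG_{21}b)+(a'\Gamma_hG_{11}b)(b'G_{12}S_hG_{21}a)\Big].
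$$
By Lemma B.2, (8) and the decay of $\Gamma_h$, we obtain $\mathbb E|\varsigma-\sigma^2|\to0$.

The characteristic function $\varphi$ of $N$ thus satisfies $\varphi'(t)=-t\sigma^2\varphi(t)+o(1)$ locally uniformly. Lemma A.1 and Assumption D give $c\le\sigma^2\le C$. Hence $N/\sigma\overset{d}{\to}\mathcal N(0,1)$. By (10), $\sqrt T\,a'\hat G_{11}b=N+o_P(1)$, and $b'\hat G_{11}b=b'b+o_P(1)$. The claim follows from (3).

**(c)** The vectors that multiply $\hat G_{21}$ in $\hat v$ and $\hat u$ are $a+O_P(T^{-1/2})$ and $b+O_P(T^{-1/2})$. The entries of $\mathcal K$ decay geometrically, so $J$ is within $C\varrho^m$ of $J_m\oplus I$ in norm. Lemma B.2, (8) and (10) now give
$$
\hat J=J_m+o_P(1),\qquad \hat c_{vu}=J_mc_{vu}+O_P(\sqrt{m/T}),
$$
where $c_{vu}$ is truncated to $|h|\le m$. The same holds for the other three sequences. Since $J_m\succeq I$,
$$
\hat\sigma^2=c_{vv}'J_mc_{uu}+c_{vu}'J_mc_{uv}+o_P(1)=\sigma^2+o_P(1).\qquad∎
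$$

## C Lower Bounds

No restriction is placed on $\kappa$ in this section. Fix an integer $n$, on which constants may depend.

### C.1 A Submodel and a Differential Operator

For $\Xi\in\mathbb R^{d\times d}$ with $\|\Xi\|\le\epsilon_1$, let $P_\Xi$ have autocovariances
$$
R_h^\Xi=R_h+\sum_{s\in\mathbb Z}\operatorname{Cov}(y_h,x_s)(\Xi+\Xi')\operatorname{Cov}(x_s,y_0).
$$
The covariances on the right are those of the center. The perturbation has norm at most $C\|\Xi\|\varrho^{|h|/2}$. For a small constant $\epsilon_1$, the spectral density thus stays above $cI$ and $P_\Xi\in\mathcal P_\epsilon$. Under $P_\Xi$, the matrix $\Omega$ becomes
$$
\Omega_\Xi=(I+\mathcal T(\Xi))^{-1},\qquad \mathcal T(E)=\sum_h\Gamma_h(E+E')\Gamma_h' .
$$

Let $\nabla$ denote $T^{-1/2}$ times the gradient in $\Xi$. Call a function $\Phi$ *regular* if $\|\nabla^j\Phi\|_F\le C_j$ for every $j\ge1$, uniformly in $T$ and $\|\Xi\|\le\epsilon_1$.

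Put $\tau_1=ab'$. For $k\ge2$, with $e_i$ the unit vectors of $\mathbb R^d$, define
$$
\tau_k=T^{-(k-1)/2}\sum_{i_1,\dots,i_{k-1}}E_1\otimes\cdots\otimes E_k,\qquad
E_1=ae_{i_1}',\quad E_l=e_{i_{l-1}}e_{i_l}',\quad E_k=e_{i_{k-1}}b' .
$$
The $k$ matrix slots of $\tau_k$ can be viewed as the edges of a path from $a$ to $b$. With a dot for the Euclidean inner product of tensors, let
$$
\mathsf D\Phi=\sum_{k=1}^n(-1)^{k-1}\,\tau_k\cdot\nabla^k\Phi .
$$

The tensor $\tau_k$ is the tensor product of $a$, $b$ and $k-1$ links $T^{-1/2}I_d$ between consecutive slots. Each link has Frobenius norm at most $C$ and spectral norm $T^{-1/2}$. Hence $\|\tau_k\|_F\le C$. If the slots are split into two nonempty groups, at least one link joins the groups. For tensors $A$ and $B$ on the two groups, it follows that
$$
|\tau_k\cdot(A\otimes B)|\le CT^{-1/2}\|A\|_F\|B\|_F . \tag{11}
$$
As a result, $\mathsf D$ obeys the first-order product and chain rules up to $O(T^{-1/2})$.

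**Lemma C.1.** *The function $\vartheta(\Xi)=\sqrt T\,\theta(P_\Xi)$ is regular, and $\mathsf D\vartheta=\sigma_n^2+O(\|\Xi\|+T^{-1/2})$.*

*Proof.* The derivative of $\Omega_\Xi$ in directions $E_1,\dots,E_k$ is
$$
(-1)^k\sum_\pi\Omega_\Xi\mathcal T(E_{\pi(1)})\Omega_\Xi\cdots\mathcal T(E_{\pi(k)})\Omega_\Xi ,
$$
where $\pi$ runs over permutations. Expand each $\mathcal T$ over lags and transpositions; the lag sums converge geometrically. Each term in the derivative tensor of $a'\Omega_\Xi b$ is then a tensor product of two vectors and $k-1$ matrices $\Gamma_h'\Omega_\Xi\Gamma_l$. These matrices have Frobenius norm $O(\sqrt T)$. So $\sqrt T\,a'\Omega_\Xi b$ is regular, and likewise $\sqrt T\,b'\Omega_\Xi b$.

Now contract with $\tau_k$. The overall prefactor is $T^{-(k-1)}$. Summing over $i_1,\dots,i_{k-1}$ turns each term into two bounded bilinear forms and a number of traces, each of order $O(T)$. Every trace uses at least one index. A term is therefore $O(1/T)$ unless the two copies of each $e_{i_l}$ form a trace by themselves.

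This leaves two terms: the natural order with no transposition, and the reversed order with every factor transposed. At $\Xi=0$ they equal $c_{vv}'\mathcal K^{k-1}c_{uu}$ and $c_{vu}'\mathcal K^{k-1}c_{uv}$, apart from the sign $(-1)^k$. Thus
$$
\tau_k\cdot\nabla^k(\sqrt T\,a'\Omega_\Xi b)=(-1)^ks_k+O(\|\Xi\|+1/T).
$$

Finally, use (3). We have $a'\Omega_\Xi b=O(\|\Xi\|)$ and $b'\Omega_\Xi b=b'b+O(\|\Xi\|)$, and the $\nabla$-derivatives of both are $O(T^{-1/2})$. Hence, in Frobenius norm,
$$
\nabla^k\vartheta=-\nabla^k(\sqrt T\,a'\Omega_\Xi b)+O(\|\Xi\|+T^{-1/2}),
$$
which gives both claims. ∎

### C.2 Higher-Order Scores

Let $p_\Xi$ be the density of the sample under $P_\Xi$.

**Lemma C.2.** *The function $\Xi\mapsto\mathbb E_\Xi U$ is regular, uniformly over statistics $U$ with $|U|\le1$. Moreover,*
$$
\mathbb E_\Xi[(\mathsf Dp_\Xi/p_\Xi)^2]=\sigma_n^2+O(\|\Xi\|+1/T).
$$

*Proof.* Stack the sample in a vector $\mathbf y$, and let $\mathbf R=\operatorname{Cov}((x_s)_{s\in\mathbb Z},\mathbf y)$ at the center. For a $d\times d$ matrix $E$, let $[E]$ be block diagonal with all blocks equal to $E+E'$. The covariance of $\mathbf y$ is $\mathbf C_\Xi=\mathbf C_0+\mathbf R'[\Xi]\mathbf R$. Define
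$$
\mathbf P=\mathbf R\mathbf C_\Xi^{-1}\mathbf R'=\mathbf P^0(I+[\Xi]\mathbf P^0)^{-1},\qquad \mathbf P^0=\mathbf R\mathbf C_0^{-1}\mathbf R',
$$
with $d\times d$ blocks $P_{st}$ and $P^0_{st}$.

*Step 1: block bounds.* Multiplying block $(s,t)$ of $\mathbf C_0$ by $e^{\gamma(s-t)}$ is a similarity transformation. For small $|\gamma|$ it changes $\mathbf C_0$ by $O(|\gamma|)$ in norm, so the inverse stays bounded. Hence the blocks of $\mathbf C_0^{-1}$ decay geometrically away from the diagonal. With $d_s$ the distance from $s$ to $[1,T]$, a Neumann series now gives
$$
\sum_t\|P_{st}\|\le C\varrho^{d_s},\qquad \sum_t\|P_{st}-P^0_{st}\|\le C\|\Xi\|\varrho^{d_s}. \tag{12}
$$
For $1\le s\le T$, the vector $x_s$ is a linear function of $\mathbf y$, so $P^0_{st}=\Gamma_{s-t}$.

*Step 2: regularity.* Put $\mathcal J(E)=\frac12\mathbf C_\Xi^{-1/2}\mathbf R'[E]\mathbf R\mathbf C_\Xi^{-1/2}$. By (12), $\|\mathcal J(E)\|_F^2\le CT\|E\|_F^2$. By the heat equation for Gaussian densities, $\partial_{E_1}\cdots\partial_{E_j}p_\Xi/p_\Xi$ is the Hermite polynomial of degree $2j$ in $\mathbf C_\Xi^{-1/2}\mathbf y$ with coefficient tensor $\bigotimes_l\mathcal J(E_l)$. For every tensor $\tau$ with $j$ slots, therefore,
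$$
\mathbb E_\Xi[(\tau\cdot\nabla^jp_\Xi/p_\Xi)^2]\le(2j)!\,C^j\|\tau\|_F^2 .
$$
The first claim follows from the Cauchy–Schwarz inequality.

*Step 3: the second moment.* For small $E$ and $\tilde E$, a Gaussian integral gives
$$
\int\frac{p_{\Xi+E}\,p_{\Xi+\tilde E}}{p_\Xi}=\det(I-\mathbf P[E]\mathbf P[\tilde E])^{-1/2}
=\exp\sum_{j\ge1}\frac1{2j}\operatorname{tr}\big((\mathbf P[E]\mathbf P[\tilde E])^j\big).
$$
Apply $\tau_k\cdot\nabla^k$ in $E$ and $\tau_{k'}\cdot\nabla^{k'}$ in $\tilde E$, at zero. The result vanishes unless $k=k'$. In that case it is $T^{-(2k-1)}$ times a finite sum of products of at most $k$ traces, summed over the $2(k-1)$ indices of the two paths. Within each trace, the matrices $E_l$ and $\tilde E_l$ alternate.

Expand the traces in time blocks. By (12), the products of block norms sum to $O(T)$ for each trace. For fixed time indices, each scalar factor joins a vector of the first path to a vector of the second. Summing over the path indices then produces bounded bilinear forms and closed loops, each loop contributing a factor $O(T)$. A loop uses at least two indices, so there are at most $k-1$ loops.

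A term is thus $O(1/T)$ unless it has $k$ traces and $k-1$ loops. In that case each edge of the first path is matched with one edge of the second, and each interior vertex with one interior vertex. Such a matching is the identity or the reversal.

For a matched pair of edges,
$$
\tfrac12\operatorname{tr}(\mathbf P[E]\mathbf P[\tilde E])=\sum_{s,t}\operatorname{tr}\big(\tilde E'P_{st}(E+E')P_{st}'\big).
$$
The two matchings therefore give the two summands of $s_k$, with each $\sum_h\Gamma_h\otimes\Gamma_h$ replaced by $T^{-1}\sum_{s,t}P_{st}\otimes P_{st}$. By Step 1, this replacement costs $O(\|\Xi\|+1/T)$. ∎

### C.3 A Mean Value Property

A bounded function on the real line cannot have a derivative that stays below a negative constant. The next lemma shows that $\mathsf D$ has the same property on every fixed ball in spectral norm.

**Lemma C.3.** *Let $\Phi$ be regular with $|\Phi|\le1$, and fix $\delta\in(0,\epsilon_1)$. For all large $T$, there is a $\Xi$ with $\|\Xi\|\le\delta$ and $\mathsf D\Phi(\Xi)\ge-\delta$.*

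*Proof.* Let $\xi_1,\dots,\xi_n$ be independent $d\times d$ matrices of independent standard normal entries, and put $\Xi=\eta T^{-1/2}\sum_l\xi_l$. For a small constant $\eta>0$, we have $\|\Xi\|\le\delta/3$ with probability at least $1-e^{-cT}$.

Mollifying an indicator gives a smooth function $\chi(\xi)\in[0,1]$ that equals one on this event and vanishes when $\|\Xi\|>\delta$. Its derivatives are bounded by powers of $T$, so they contribute $o(1)$ below.

Define
$$
\zeta=\sum_{k=1}^n(-1)^{k-1}\eta^{-k}\,T^{-(k-1)/2}a'\xi_1\cdots\xi_kb,\qquad
\upsilon=\mathbb E\zeta^2=\sum_{k=1}^n\eta^{-2k}\|\tau_k\|_F^2 .
$$
The number $\upsilon$ is bounded above and away from zero. By the usual subsequence argument, I may assume that it converges. Since $\zeta$ is a Gaussian polynomial of fixed degree with bounded variance, the Frobenius norms of its derivative tensors are bounded in every $L^j$.

Let $\partial_l$ be the gradient in $\xi_l$. Integrating by parts once in each matrix gives, for smooth $Y$ of polynomial growth with derivatives of polynomial growth,
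$$
\mathbb E[\zeta Y]=\sum_{k=1}^n(-1)^{k-1}\eta^{-k}\,\mathbb E[\tau_k\cdot\partial_1\cdots\partial_kY].
$$
Take $Y=\chi\,\psi(\zeta)\Phi(\Xi)$, with $\psi$ smooth and compactly supported. By (11), every term in which the $k$ derivatives are divided among two or more factors is $O(T^{-1/2})$. Two kinds of terms remain.

If all derivatives fall on $\Phi$, the terms sum to $\chi\psi(\zeta)\mathsf D\Phi$, because $\partial_l\Phi=\eta\nabla\Phi$.

If all derivatives fall on one copy of $\zeta$, the terms sum to $\chi\Phi\psi'(\zeta)(\upsilon+O_{L^2}(T^{-1/2}))$. To see this, consider $\tau_k\cdot\partial_1\cdots\partial_k\zeta$. Summands of $\zeta$ of order below $k$ contribute zero, and the summand of order $k$ contributes $(-1)^{k-1}\eta^{-k}\|\tau_k\|_F^2$. A summand of order $k'>k$ contributes a bounded multiple of $T^{-(k'-k)/2}b'\xi_{k+1}\cdots\xi_{k'}b$, whose second moment is $O(1/T)$.

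We conclude that
$$
\mathbb E[\chi\psi(\zeta)\,\mathsf D\Phi]=\mathbb E\big[\chi\Phi\,\{\zeta\psi(\zeta)-\upsilon\psi'(\zeta)\}\big]+o(1). \tag{13}
$$
With $\Phi\equiv1$ this is Stein's identity in the limit, so $\zeta$ converges in law to a centered normal variable with variance $\lim\upsilon$. Let $\phi$ be its density.

Choose a smooth, compactly supported probability density $\pi$ so flat that $\lim\upsilon\cdot\int|\pi'|\le\delta/2$, and put $\psi=\pi/\phi\ge0$. Then $\mathbb E[\chi\psi(\zeta)]\to1$. The right side of (13) has absolute value at most $\delta/2+o(1)$. A weighted average of $\mathsf D\Phi$ over $\|\Xi\|\le\delta$ is therefore at least $-\delta$ for large $T$. ∎

### C.4 Proof of Theorem 2

Fix $L$ and any sequence of estimators. Choose a smooth non-decreasing function $g$ with bounded derivatives of all orders, such that $g(x)=x$ for $|x|\le L$ and $|g(x)|\le\min(|x|,2L)$. Put
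$$
\Phi(\Xi)=\mathbb E_\Xi\,g\big(\sqrt T\tilde\theta-\vartheta(\Xi)\big).
$$
This function is bounded. It is regular by Lemmas C.1 and C.2 and the chain rule. By (11), the only terms of $\mathsf D\Phi$ that matter are those in which all derivatives fall on $p_\Xi$, or all on one copy of $\vartheta$:
$$
\mathsf D\Phi=\mathbb E_\Xi\Big[g(\Delta)\frac{\mathsf Dp_\Xi}{p_\Xi}\Big]-\mathbb E_\Xi[g'(\Delta)]\,\mathsf D\vartheta+O(T^{-1/2}).
$$
Since $\sigma_n\ge c$, the two lemmas and the Cauchy–Schwarz inequality give
$$
\mathsf D\Phi\le\sigma_n\big(\mathbb E_\Xi\min(\Delta^2,4L^2)\big)^{1/2}-\sigma_n^2\,P_\Xi(|\Delta|\le L)+C(\|\Xi\|+T^{-1/2}).
$$
Apply Lemma C.3 to $\Phi/(2L)$, and let $\delta$ tend to zero slowly. This yields laws $P_T\in\mathcal P_\epsilon$ such that
$$
\sigma_n\,P_T(|\Delta|\le L)\le\big(\mathbb E_{P_T}\min(\Delta^2,4L^2)\big)^{1/2}+o(1). \tag{14}
$$

**(a)** Let $\rho_T$ be the supremum of $\mathbb E_P\min(\Delta^2,4L^2)$ over $\mathcal P_\epsilon$. It suffices to consider those $T$ with $\rho_T\le\sigma^2$. Markov's inequality and (14) then give
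$$
\rho_T^{1/2}\ge\sigma_n(1-\sigma^2/L^2)-o(1).
$$
By Lemma A.1, $\sigma_n^2\to\sigma^2$ uniformly in $T$. Letting $n\to\infty$ and then $L\to\infty$ proves the lower bound.

Over $\mathcal P_\epsilon$, the quantities $\kappa$, $s_1$ and $\sigma^2$ change by $O(\epsilon)$. For small $\epsilon$, the conditions of Theorem 1 thus hold throughout $\mathcal P_\epsilon$ with modified constants. Theorem 1(b) then gives the upper bound for $\hat\theta$.

**(b)** By (14), $P_T(|\Delta|\le L)\le2L/\sigma_n+o(1)$. If $\liminf\kappa\ge1$, Lemma A.1 gives $\liminf_T\sigma_n^2\ge c(n-k_0)$, where $c$ and $k_0$ do not depend on $n$. Letting $n\to\infty$ completes the proof. ∎
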